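# A Fourth World for Borda Dueling Bandits: The Price of Robustness for High-Probability Fixed-Gap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent best-of-three-worlds analysis of dueling bandits with a Borda winner states expected regret $\tilde O(K^{1/3}T^{2/3})$ against adversaries and $O(K\log^2T/\Delta^2)$ in stochastic environments with gap $\Delta$. The second bound is one logarithm away from that of the Borda-Confidence-Bound algorithm (BCB). BCB's bound, however, holds with high probability on every *fixed-gap* sequence, where the winner's cumulative lead after $t$ rounds is at least $\Delta t$. We determine how much of this guarantee a robust algorithm can keep.

Fix $K\ge3$, and ask for regret at most $A/\Delta^2$ with probability $1-1/T$, for every unknown $\Delta$ and every such sequence. BCB has $A=O(\log T)$. Among algorithms with the two expected-regret bounds above, the optimal $A$ is $\Theta(\log^3T)$. If only expected adversarial regret $T^{0.99}$ is required, the optimal $A$ is $\Theta(\log^3T/(\log\log T)^2)$. The lower bounds use oblivious sequences in which a lead erodes too slowly for the learner to exploit. The upper bounds come from an algorithm with known horizon, which can be tuned to attain the three-world rates with high probability.

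## 1 Introduction

In dueling bandits, a learner repeatedly compares two of $K$ arms and sees which one wins. The Borda score of an arm is its chance of beating a uniformly random opponent. Learning this score is expensive, because two strong arms may differ only in how they fare against weak ones.

Saha et al. (2021) gave two algorithms for this objective. Dueling-EXP3 has regret $\tilde O(K^{1/3}T^{2/3})$ on arbitrary sequences, and BCB has regret $O(K\log(KT)/\Delta^2)$ when there is a gap $\Delta$. Anonymous (n.d.), which we call the three-worlds paper, proposes one algorithm for stochastic, corrupted and adversarial environments. It uses BCB as its stochastic benchmark, and its stated bound is larger by a factor $\log T$. This suggests trying to obtain the guarantees of Dueling-EXP3 and BCB together at little or no cost.

BCB guarantees more than a stochastic bound. It needs only that the winner's *cumulative* lead after $t$ rounds be at least $\Delta t$. It does not know $\Delta$, and its bound holds with probability $1-1/T$. We show that the rate of the three-worlds paper cannot be extended to this fourth world, and we find the rate that can.

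Call $A$ a *fixed-gap coefficient* of an algorithm if, for every $\Delta$ and every sequence with fixed gap $\Delta$, its regret is at most $A/\Delta^2$ with probability at least $1-1/T$. For fixed $K\ge3$, a known horizon and oblivious sequences, we prove the following.

1. Every algorithm with the stochastic and adversarial bounds of the three-worlds paper has $A=\Omega(\log^3T)$.
2. One algorithm has $A=O(\log^3T)$ and attains all three rates of that paper with high probability.
3. Dropping the stochastic requirement and relaxing the adversarial one to expected regret $T^{0.99}$ saves exactly a factor of order $(\log\log T)^2$.

The lower bounds concern high-probability guarantees that are uniform in $\Delta$. The gap at which a smaller coefficient fails may depend on $T$.

**Table 1:** Regret bounds up to constants, with $\Lambda_0=K\log T\log(KT)$ and corruption level $C$. The stochastic case is $C=0$. "E" means in expectation and "P" means with probability $1-1/T$.

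| Algorithm | Adversarial | Stochastic and corrupted | Fixed-gap |
|---|---|---|---|
| Dueling-EXP3 (E) | $(K\log K)^{1/3}T^{2/3}$ | — | — |
| BCB (P) | — | $K\log(KT)/\Delta^2$ if $C=0$ | $K\log(KT)/\Delta^2$ |
| Three-worlds paper, as stated (E) | $\Lambda_0^{1/3}T^{2/3}$ | $\Lambda_0/\Delta^2+(\Lambda_0C^2/\Delta^2)^{1/3}$ | — |
| Algorithm 1 with $\mu=1$ (P) | $\Lambda_0^{1/3}T^{2/3}$ | $\Lambda_0/\Delta^2+(\Lambda_0C^2/\Delta^2)^{1/3}$ | $(\Lambda_0+\log^2T\log(KT))/\Delta^2$ |
| Lower bound, fixed $K\ge3$ | assumed as above (E) | assumed as above for $C=0$ (E) | $\log^3T/\Delta^2$ for some $\Delta$ (P) |

## 2 Related Work

**Dueling bandits.** Saha et al. (2021) introduced the fixed-gap setting. They proved that BCB has regret at most $64K\log(2KT/\delta)/\Delta^2$ with probability $1-\delta$, and they gave an $\Omega(K/\Delta^2)$ lower bound. We use their split into good and bad arms. Saha & Gaillard (2022) treat stochastic, corrupted and adversarial preferences under a Condorcet benchmark. Akash et al. (2026) give stochastic and adversarial Borda bounds for multi-dueling bandits, switching permanently to an adversarial method once they detect non-stationarity. We know of no earlier lower bound on the cost of robustness in the fixed-gap Borda setting.

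**Best of both worlds.** This line of work began with Bubeck & Slivkins (2012). Seldin & Slivkins (2014) studied expected regret for ordinary bandits in an adversarial regime with a gap. Dann et al. (2023) and Tsuchiya & Ito (2024) obtain expected regret of order $\log T/\Delta^2$ for several problems with $T^{2/3}$ minimax regret. They work under the self-bounding condition of Zimmert & Seldin (2021).

The closest lower bound is that of Auer & Chiang (2016). For ordinary bandits, they rule out stochastic regret $O(\log^\beta T)$ with $\beta<2$ when the *adversarial* guarantee must hold with high probability. When it need hold only for pseudo-regret, they achieve logarithmic stochastic regret with high probability. Our lower bound exceeds $\log^2T$ although it assumes only an expected-regret bound against oblivious adversaries. We borrow their choice of a rarely explored time window and their use of past negative regret to pay for later mistakes.

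**Unbalanced regret.** Even-Dar et al. (2008), Sani et al. (2014) and Lattimore (2015) study learners with very small regret against one favored action. One epoch of our lower bound is a high-confidence version of that trade-off. The new step is to compound it over logarithmically many gap scales. The design of our algorithm, which pits a candidate against a base learner using a Tsallis-type potential, follows Dann et al. (2023).

## 3 Problem Setting

There are $K\ge3$ arms and a known horizon $T$. The environment fixes matrices $M_1,\dots,M_T\in[0,1]^{K\times K}$ in advance, with $M_t(i,j)+M_t(j,i)=1$. In round $t$ the learner chooses $(x_t,y_t)$ and observes $f_t\sim\mathrm{Ber}(M_t(x_t,y_t))$. We allow $x_t=y_t$, as the algorithms of Saha et al. (2021) and the three-worlds paper do. Define

$$w_t(i)=\frac1K\sum_{j=1}^K M_t(i,j),\qquad W_t(i)=\sum_{r\le t}w_r(i),\qquad R_T=\max_iW_T(i)-\sum_{t=1}^T\frac{w_t(x_t)+w_t(y_t)}2 .$$

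These are the shifted Borda scores. Excluding self-comparisons multiplies gaps and regret by $K/(K-1)$. We write $L=\ln T$ and $z^+=\max\{z,0\}$.

### 3.1 Preference Regimes

The *lead* of arm $c$ at time $t$ is $W_t(c)-\max_{i\ne c}W_t(i)$. Let $G_t$ denote the lead of a distinguished arm $i^*$, and let $\Delta\in(0,1]$.

**Stochastic environments.** Here $w_t=w$ for all $t$, and $w(i^*)-\max_{i\ne i^*}w(i)=\Delta$.

**Corrupted environments.** Here $\sum_t\|w_t-w\|_\infty\le C$ for such a $w$. This implies $|G_t-\Delta t|\le2C$ for all $t$.

**Adversarial environments.** The matrices are arbitrary.

**Fixed-gap environments** (Saha et al., 2021). Here $G_t\ge\Delta t$ for all $t\le T$.

The fourth regime allows linear corruption. For example, a per-round gap of $2\Delta$ in the first half followed by a tie in the second half has fixed gap $\Delta$, but it requires $C=\Omega(\Delta T)$.

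## 4 Algorithm

The algorithm takes $T\ge32$, a confidence level $\delta\in(0,1)$ and a parameter $\mu\in[1,L]$. Set

$$n=\lceil\log_2T\rceil+1,\qquad \lambda=\ln\frac{4Kn}{\delta},\qquad \Lambda=e\mu Kn\lambda,\qquad \theta=\frac{\ln(e\mu)}{2n}\le\frac14 .$$

Time is divided into stages. Each stage has a candidate arm $c$, a precision $h$ and an exponential-weights distribution $\pi$. A stage consists of an *opening block* ($s=0$), possibly followed by *extension blocks* ($s\ge1$). A block with level $j$ and threshold $X$ uses

$$\tau=2^jX,\qquad \gamma=\frac{\lambda\tau}{h^2}\cdot\begin{cases}1&s=0,\\ n&s\ge1,\end{cases}\qquad \varepsilon=\max\Big\{2^{-j}\theta,\ 2^{-j-s},\ (\lambda/\tau)^{1/3}\Big\},\qquad B=\frac\lambda{\varepsilon^2},\qquad b=\sqrt{\frac\tau\varepsilon}. \tag{1}$$

There are three kinds of round. The estimates $\hat w_t\in\mathbb R^K$ and $\hat a_t\in\mathbb R$ are zero except as specified.

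- **Survey.** Draw $x_t,y_t$ independently and uniformly, and set $\hat w_t(x_t)=f_t/\gamma$.
- **Check.** With probability $1/2$, draw $x_t\sim\pi$ and $y_t$ uniformly. Otherwise draw $x_t$ uniformly and take $y_t=c$. Set $\hat a_t=(2f_t-1)/q$, where $q$ is the probability of a check.
- **Exploitation.** Play $x_t=y_t$. This arm is drawn from $\pi$ with probability $p$ and equals $c$ otherwise.

**Algorithm 1** (halts after $T$ rounds)

1. Set $j\leftarrow3$, $X\leftarrow64\Lambda$ and $\hat W\leftarrow0$.
2. *New stage.* Set $s\leftarrow0$, $c\leftarrow\arg\max_i\hat W(i)$, $h\leftarrow Xe^{-\theta(n-j)}$ and $\pi\leftarrow$ uniform.
3. *New block.* Compute (1) and set $v\leftarrow\varepsilon\tau$.
4. Repeat for $\lfloor\tau\rfloor$ rounds:
   - Set $p\leftarrow(b/\max\{v,b\})^2$ and $q\leftarrow\varepsilon p+B/\tau$.
   - Survey with probability $K\gamma$, check with probability $q$, and exploit otherwise.
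   - Update $\hat W\leftarrow\hat W+\hat w_t$, $\ \pi(i)\propto\pi(i)e^{\lambda\hat w_t(i)/h}$ and $v\leftarrow v-\hat a_t+10\varepsilon$.
   - *Certified restart.* If $h<T$ and the two largest entries of $\hat W$ differ by at least $104X$, set $X\leftarrow2X$ and go to step 2.
5. *Extension.* If $e^{-\theta}X\ge4^{j+1}\Lambda$, set $(j,s,X)\leftarrow(j+1,s+1,e^{-\theta}X)$ and go to step 3.
6. *Forced restart.* Otherwise set $X\leftarrow2X$ and go to step 2.

Let $\mathbf E_t$ denote expectation given the history before round $t$. Then

$$\mathbf E_t\hat w_t=w_t,\qquad \mathbf E_t\hat a_t=a_t:=\langle\pi_t,w_t\rangle-w_t(c).$$

## 5 Regret-Bound Analysis

**Theorem 1 (lower bound).** *For every $\alpha\in(0,1/3)$ there are $c_\alpha>0$ and $T_\alpha$ with the following property. Let $K\ge3$, $T\ge T_\alpha$, $1/T\le\delta\le L^{-32}$, $\ell=\ln(1/\delta)$ and $1\le\mu\le L$. Suppose that an algorithm satisfies:*

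- *(H1) On every sequence, $\mathbf E R_T\le T^{1-\alpha}$.*
- *(H2) On every stochastic sequence with gap $1/48$, the bound $R_T\le\mu K\ell L$ holds either in expectation or with probability at least $1-\delta$.*
- *(H3) For every $\Delta\in[T^{-\alpha/4},1/48]$ and every sequence with fixed gap $\Delta$, $\Pr[R_T>A/\Delta^2]\le\delta$.*

*Then*

$$A\ \ge\ c_\alpha\,\frac{\ln(1/\delta)\,\ln^2T}{\ln^2(e\mu)} .$$

**Theorem 2 (upper bound).** *Let $K\ge3$, $T\ge32$, $\delta\in(0,1)$ and $1\le\mu\le L$. With probability at least $1-\delta$, Algorithm 1 satisfies the following bounds, with absolute implied constants.*

*(i) On every sequence, $R_T=O(\Lambda^{1/3}T^{2/3})$.*

*(ii) If $|G_t-\Delta t|\le2C$ for all $t$, as in stochastic and corrupted environments, then*

$$R_T=O\Big(\frac{\Lambda}{\Delta^2}+\Big(\frac{\Lambda C^2}{\Delta^2}\Big)^{1/3}\Big).$$

*(iii) If $G_t\ge\Delta t-2C$ for all $t$ and some $C\ge0$, as in fixed-gap environments with $C=0$, then*

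$$R_T=O\Big(\frac{\Lambda}{\Delta^2}+\frac{\lambda\ln^2T}{\ln^2(e\mu)\,\Delta^2}+\Big(\frac{\Lambda C^2}{\Delta^2}\Big)^{1/3}\Big).$$

For $\mu=1$ and $\delta=1/T$ we have $\Lambda=O(K\log T\log(KT))$, so (i) and (ii) are the rates of the three-worlds paper. Our proofs do not use that paper's analysis.

**Corollary 1.** *Consider fixed-gap coefficients at confidence $1-1/T$, as $T\to\infty$.*

*(a) Fix $K\ge3$. Every algorithm with expected regret $O(\log^2T/\Delta^2)$ in stochastic environments and $\tilde O(T^{2/3})$ in adversarial ones has $A=\Omega(\log^3T)$. Some such algorithm has $A=O(\log^3T)$.*

*(b) Fix $\alpha\in(0,1/3)$, and let $3\le K\le\ln T$. Among algorithms satisfying (H1), the optimal coefficient is*

$$\Theta_\alpha\Big(\frac{\ln^3T}{\ln^2(e\ln T/K)}\Big).$$

**Discussion.** The following sketch explains the three logarithms. A learner allowed to lose $A/\Delta^2$ can afford only about that many informative duels. At confidence $1-\delta$, it therefore cannot determine the sign of a drift of order $\Delta\sqrt{\ell/A}$. If a challenger catches up at this speed, the learner cannot risk betting on it.

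Each time the elapsed time doubles, the environment can thus remove a fraction $\sqrt{\ell/A}$ of the lead without the learner profiting. After order $L$ doublings, only a fraction $\exp(-\Omega(L\sqrt{\ell/A}))$ remains. By (H2), the learner knows the original lead only up to a fraction $1/\mathrm{poly}(\mu)$. If less than that remains, the challenger may already have won. This forces $L\sqrt{\ell/A}=O(\ln(e\mu))$.

### 5.1 Proof of Theorem 1

The lemmas in this section and the next are proved in Appendix A.

**The family of instances.** Call arms $1,\dots,\lceil K/2\rceil$ good and the others bad. The fraction of bad arms is $\beta\ge1/3$. The good arms other than arm 1 are *challengers*, and there are at least $K/4$ of them.

Duels within either group are fair. In round $t$, a good arm $i$ beats each bad arm with probability

$$3/4-g_t(i)/\beta\in[5/8,7/8],\qquad\text{where } g_t(1)=0 \text{ and } |g_t(i)|\le1/24 .$$

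A good arm then has score $1/2+\beta/4-g_t(i)$, and a bad arm has score at most $1/2-1/16$. So arm 1 is ahead of every bad arm by more than $1/8$ per round.

Let $r_t=w_t(1)-\frac12(w_t(x_t)+w_t(y_t))$. Each of the two slots of a duel contributes $g_t(i)/2$ to $r_t$ if it holds a good arm $i$, and at least $1/16$ if it holds a bad arm. A *probe* of $i$ is a duel between $i$ and a bad arm. Only probes of $i$ reveal information about $g_t(i)$.

**Lemma 1.** *Suppose that two sequences in this family agree through round $t'$, except that the gaps of one challenger $i$ differ by at most $d$ on an interval $I$. Let $P$ and $P'$ be the laws of the interaction. Let $E$ be an event determined at a stopping time $\sigma\le t'$. If, on $E$, at most $N$ probes of $i$ occur in $I$ by time $\sigma$, then*

$$P'(E)^2\le P(E)\,e^{83d^2N}.$$

**Parameters.** Throughout, $T$ is large in terms of $\alpha$ alone. Put

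$$g=\frac1{48},\qquad d=\frac{\alpha}{10^6\mu},\qquad J=\Big\lfloor\frac\alpha5\log_2T\Big\rfloor\in\Big[\frac{\alpha L}5,\,L\Big].$$

Define $\rho$ by $(1-\rho)^J=1/(2+4g/d)$. Since $\mu\le L$, the ratio $\ln(2+4g/d)/J$ tends to zero, and

$$\frac1{2L}\le\rho\le\frac{\ln(2+4g/d)}{J}=O_\alpha\Big(\frac{\ln(e\mu)}L\Big).$$

It therefore suffices to prove $A>\ell/(300\rho)^2$. Suppose not. Increasing $A$ preserves (H3), so we may take $A=\ell/(300\rho)^2$. Then $1\le A\le L^3$.

**Step 1: a rarely explored window.** Let $\mathsf S$ be the stochastic sequence in which every challenger has gap $g$. Under $\mathsf S$, all $r_t$ are nonnegative and each probe costs at least $1/16$. Either form of (H2) gives an event $\Omega_0$ with

$$P_{\mathsf S}(\Omega_0)\ge1-\delta,\qquad \mathbf E_{\mathsf S}[R_T\mathbf 1_{\Omega_0}]\le\mu K\ell L .$$

Consider the $J$ disjoint windows $(m,2m]$ with $m=2^k\lceil T^{1-\alpha/2}\rceil$ and $0\le k<J$. By averaging, there are a window and a challenger $i$ such that the number $N_0$ of probes of $i$ in that window satisfies

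$$\mathbf E_{\mathsf S}[N_0\mathbf 1_{\Omega_0}]\le\frac{64\mu\ell L}J\le\frac{320\mu\ell}\alpha .$$

Fix this $m$ and $i$, and set $N=\ell/(664d^2)$. Markov's inequality gives

$$P_{\mathsf S}(N_0>N)\le\delta+\frac{320\cdot664\,\mu d^2}\alpha\le\delta+\frac d4. \tag{2}$$

**Step 2: eroding the lead.** Define

$$t_j=2^{j+1}m,\qquad H_j=(1-\rho)^j(2g+d)m\qquad(0\le j\le J).$$

Then $t_J\le4^J\lceil T^{1-\alpha/2}\rceil\le T$ and $H_J=dm/2$. For $1\le j\le J$, *epoch* $j$ is the interval $(t_{j-1},t_j]$, and we set

$$\Delta_j=\frac{H_{j-1}}{t_j},\qquad u_j=2\rho\Delta_j,\qquad b_j=\frac A{\Delta_j^2}.$$

We have $\Delta_1\le g$ and $\Delta_J\ge d\,2^{-J-2}\ge T^{-\alpha/4}$. Also $\Delta_{j+1}\le\Delta_j/2$, so $b_{j+1}\ge4b_j$.

We now define two sequences, $\mathsf F$ and $\mathsf O$. In both, the challengers other than $i$ always have gap $g$. The gap of $i$ is as follows.

| | $[1,m]$ | $(m,2m]$ | epoch $j$ | after $t_J$ |
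|---|---|---|---|---|
| $\mathsf F$ | $g$ | $g+d$ | $-u_j$ | $0$ |
| $\mathsf O$ | $g$ | $g$ | $-u_j$ | $0$ |

All these gaps lie in $[-1/24,1/24]$. Under $\mathsf F$, we have $W_{t_j}(1)-W_{t_j}(i)=H_j$. Under $\mathsf O$, this difference is smaller by $dm$, so arm $i$ finishes ahead of arm 1 by $dm/2$.

Let $S_j$ be the number of slots that $i$ occupies in epoch $j$, and let $N_j$ be the number of probes of $i$ in that epoch. Define

$$Z_j=\frac{u_jS_j}2+\frac{N_j}{16},\qquad \mathcal E=\{Z_j>2b_j\text{ for some }1\le j\le J\}.$$

The next lemma says that the learner almost never profits much from the erosion.

**Lemma 2.** *Under (H3), $P_{\mathsf F}(\mathcal E)\le J\delta^{1/4}$.*

**Step 3: the challenger wins unnoticed.** The sequences $\mathsf O$ and $\mathsf S$ agree through round $2m$, so (2) also holds under $\mathsf O$. Apply Lemma 1 to $\mathsf F$, $\mathsf O$ and the event $\mathcal E\cap\{N_0\le N\}$, noting that $83d^2N=\ell/8$. This gives

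$$P_{\mathsf O}(\mathcal E)\le\delta+\frac d4+\sqrt{J\delta^{1/4}\delta^{-1/8}}\le\frac d4+2L^{-3/2}\le d.$$

The last two inequalities use $\delta\le L^{-32}$ and $d\ge\alpha/(10^6L)$.

Under $\mathsf O$, only the slots that $i$ occupies during the epochs contribute negatively to $\sum_tr_t$. Hence

$$R_T\ge\frac{dm}2-\sum_{j=1}^J\frac{u_jS_j}2 .$$

Outside $\mathcal E$, the sum is at most $2\sum_jb_j\le3b_J$. It is always at most $H_0-H_J\le m/16$. Therefore

$$\mathbf E_{\mathsf O}R_T\ \ge\ \frac{7dm}{16}-3b_J\ \ge\ \frac{7\alpha\,T^{1-\alpha/2}}{16\cdot10^6L}-3L^3T^{\alpha/2}\ >\ T^{1-\alpha}.$$

This contradicts (H1). ∎

### 5.2 Proof of Theorem 2

The first lemma records deterministic properties of the schedule.

**Lemma 3.** *There are at most $n$ stages, and $h$ doubles at each restart. Levels never exceed $n$, and each level $j\ge4$ that is used has exactly one extension block. From one block to the next, $\tau$ grows by a factor in $[3/2,2]$. A block that runs all its $\lfloor\tau\rfloor$ rounds has $h<T$. In every block:*

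*(a) $1\le h\le X$ and $X\ge4^j\Lambda$.*

*(b) $K\gamma\tau\le4^j\Lambda$. In an opening block, both $K\gamma\tau$ and $B$ are at most $4^j\Lambda/n$.*

*(c) $B\le\min\{\lambda4^j\theta^{-2},\ \lambda4^{j+s},\ (\lambda\tau^2)^{1/3}\}$ and $\varepsilon\tau\le X\max\{\theta,2^{-s}\}+B$.*

*(d) $K\gamma\le1/8$, $\varepsilon\le1/8$ and $q\le2\varepsilon$. In particular, the sampling rule is well defined.*

**Lemma 4.** *Condition on the history at the start of a stage. With probability at least $1-(2K+1)e^{-\lambda}$, for every arm $i$ and every initial segment of the stage,*

$$\Big|\sum_t\big(\hat w_t(i)-w_t(i)\big)\Big|\le3h,\qquad \sum_t\big(w_t(i)-\langle\pi_t,w_t\rangle\big)\le7h.$$

Let $\Gamma_t=\frac12(w_t(x_t)+w_t(y_t))-w_t(c)$ be the learner's gain over the candidate.

**Lemma 5.** *Condition on the history at the start of a block. With probability at least $1-2e^{-\lambda}$, on every initial segment of the block,*

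$$\sum_t\Gamma_t\ge\Big(\sum_ta_t-13\varepsilon\tau\Big)^+-5B-3K\gamma\tau .$$

There are at most $n$ stages and $2n$ blocks. The probability that any of these bounds fails is thus at most $n(2K+5)e^{-\lambda}\le\delta$. Assume from now on that they all hold. Summing Lemma 4 over the stages so far gives, at all times,

$$\|\hat W_t-W_t\|_\infty\le6h. \tag{3}$$

**Proposition 1.** *On this event,*

$$R_T=O\Big(\Lambda+\sum_{\text{extension blocks}}(4^j\Lambda+B)\Big). \tag{4}$$

*Proof.* Consider a stage whose opening threshold is $Y$, and let $U=\max_i\sum_t(w_t(i)-w_t(c))$, where the sum runs over the stage. Its thresholds are $Ye^{-\theta s}$, and

$$\sum_{s\ge0}e^{-\theta s}\max\{\theta,2^{-s}\}\le\sum_{s\ge0}2^{-s}+\theta\sum_{s\ge1}e^{-\theta s}\le3 .$$

By Lemma 3(c), the values $\varepsilon\tau$ of its blocks sum to at most $3Y+\sum B$. By Lemma 4, $\sum_ta_t\ge U-7Y$. Summing Lemma 5 over the blocks therefore gives

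$$\sum_t\Gamma_t\ge(U-46Y)^+-D,\qquad D:=\sum_{\text{blocks of the stage}}(18B+3K\gamma\tau).$$

Charge the stage with the increase in $\max_iW_t(i)$ minus the learner's score during the stage. These charges sum to $R_T$. The increase is at most $\sum_tw_t(c)+U$, so every charge is at most $46Y+D$.

Suppose the stage follows a certified restart. By (3), the candidate starts with true lead at least $(104-12)Y/2=46Y$. The increase in the maximum is then at most $\sum_tw_t(c)+(U-46Y)^+$, so the charge is at most $D$.

Any other stage is the first stage or follows a forced restart. If its opening level is $j$, then

$$Y\le8e^\theta4^j\Lambda\le11\cdot4^j\Lambda. \tag{5}$$

Among stages with the same opening level, $Y$ at least doubles each time. The terms $46Y$ for the uncertified stages thus sum to $O(4^{j^*}\Lambda)$, where $j^*$ is the last level used. By Lemma 3(b), the opening blocks also contribute $O(4^{j^*}\Lambda)$ in total, and each extension block contributes $O(4^j\Lambda+B)$. Finally, either $j^*=3$ or there is an extension block of level $j^*$. ∎

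It remains to bound the sum in (4). By Lemma 3(a), $\tau\ge8^j\Lambda$. Together with Lemma 3(c), this gives $4^j\Lambda+B\le2(\Lambda\tau^2)^{1/3}$. Since $\tau$ grows geometrically, for every $\bar\tau\ge0$,

$$\sum_{\text{extension blocks with }\tau\le\bar\tau}(4^j\Lambda+B)=O\big((\Lambda\bar\tau^2)^{1/3}\big). \tag{6}$$

**Part (i).** If an extension block starts after round $t$, the preceding block ran in full, so $\tau\le4t\le4T$. Equations (4) and (6) give $R_T=O(\Lambda+\Lambda^{1/3}T^{2/3})$. This proves (i) when $\Lambda\le T$. Otherwise use $R_T\le T$.

**Part (iii).** Consider an extension block with parameters $(j,s,X,\tau)$ that starts after round $t\ge\tau/4$. The restart test failed in round $t$, when the threshold was $e^\theta X$. By (3),

$$\Delta\tau/4-2C\le G_t\le104e^\theta X+12h\le146X .$$

If $X<C$, then $\tau\le592C/\Delta$. By (6), these blocks contribute $O((\Lambda C^2/\Delta^2)^{1/3})$ in total. If $X\ge C$, then

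$$2^j\le592/\Delta. \tag{7}$$

There is one extension block per level, and $B\le\lambda4^j\theta^{-2}$. So the blocks with $X\ge C$ contribute $O((\Lambda+\lambda\theta^{-2})/\Delta^2)$. This proves (iii).

**Part (ii).** We show that the extension blocks with $X\ge C$ now have $s=O(1)$. Then $B\le\lambda4^{j+s}=O(4^j\Lambda)$, which removes the term $\lambda\theta^{-2}$ from the previous bound.

Take such a block. Suppose its stage opened after round $t'$, at level $j_0=j-s$ and with threshold $Y\ge X$. If the stage does not follow a certified restart, then (5) gives $4^j\Lambda\le Y\le11\cdot4^{j_0}\Lambda$, so $s\le1$.

Otherwise some arm had lead at least $46Y$ at time $t'$. The lead of $i^*$ is at most $\Delta t'+2C$, and the lead of any other arm is at most $-G_{t'}\le2C$. The geometric growth of $\tau$ gives $t'\le2\cdot2^{j_0}Y$. Since $C\le Y$, we get

$$46Y\le2\Delta\,2^{j_0}Y+2Y .$$

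So $2^{j_0}\ge22/\Delta$, and (7) yields $2^s\le27$. ∎

### 5.3 Proof of Corollary 1

Take $\delta=1/T$. Since $R_T\le T$, the bounds of Theorem 2 also hold in expectation, up to an additive 1.

For (a), apply Theorem 1 with $\alpha=1/4$ and a sufficiently large constant $\mu$, and apply Theorem 2 with $\mu=1$.

For the lower bound in (b), we may assume $48^2A\le L^3$, since otherwise there is nothing to prove. The fixed-gap guarantee at $\Delta=1/48$ then implies (H2) with $\mu=L/K$, and Theorem 1 applies.

For the upper bound in (b), take $\mu=\sqrt{L/K}$. Then $\lambda=O(L)$ and

$$\Lambda=O\big(L^3\sqrt{K/L}\big)=O\big(L^3/\ln^2(eL/K)\big).$$

Theorem 2(iii) gives the claimed coefficient, and Theorem 2(i) gives (H1) for large $T$. ∎

## 6 Conclusion and Future Scopes

The three-world rates for Borda dueling bandits can all be attained with high probability. For fixed $K\ge3$, adding a high-probability guarantee for all unknown fixed gaps costs a coefficient of order exactly $\log^3T$. Giving up everything except expected adversarial regret $T^{0.99}$ saves only a factor of order $(\log\log T)^2$.

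Two questions remain. Our lower bound uses the confidence level in an essential way, so it does not determine the optimal *expected* regret on fixed-gap sequences. Our bounds also leave open the optimal dependence on $K$ when $K$ is much larger than $\ln T$.

## References

S Akash, P. Gajane, and J. Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.

Anonymous. Best-of-three-worlds analysis for dueling bandits with Borda winner. Manuscript under review, n.d.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.

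E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

A. Saha, T. Koren, and Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.

A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. *ICML*, 2014.

T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22(28), 2021.

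## A Supplementary Proofs of the Lemmas

### A.1 Lemma 1

Let $\mathcal L_t$ be the likelihood ratio of $P'$ to $P$ through round $t$. Let $n_t$ count the probes of $i$ in $I$ through that round. Up to time $t'$, the ratio changes only at these probes.

At such a probe, the two success probabilities $p,p'$ lie in $[1/8,7/8]$ and differ by at most $3d$. Under $P$, the one-step ratio therefore has second moment

$$1+\frac{(p-p')^2}{p(1-p)}\le1+\frac{576}7d^2\le e^{83d^2}.$$

So $\mathcal L_t^2e^{-83d^2n_t}$ is a $P$-supermartingale up to time $t'$. Optional stopping gives $\mathbf E_P[\mathcal L_\sigma^2\mathbf 1_E]\le e^{83d^2N}$. The claim follows by applying Cauchy–Schwarz to $P'(E)=\mathbf E_P[\mathcal L_\sigma\mathbf 1_E]$. ∎

### A.2 Lemma 2

Let $E_j$ be the event that $j$ is the first index with $Z_j>2b_j$. Define a sequence $\mathsf F_j$ that agrees with $\mathsf F$, except that $i$ has gap $+u_j$ in epoch $j$ and gap $g$ afterwards.

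We first check that $\mathsf F_j$ has fixed gap $\Delta_j$, with winner 1. Arm 1 gains at least $g\ge\Delta_j$ per round on every arm other than $i$. Its cumulative advantage over $i$ is at least $gt$ for $t\le t_0$. That advantage is at least $H_{j-1}=\Delta_jt_j$ for $t_0\le t\le t_j$, and it grows by $g$ per round afterwards.

Under $\mathsf F_j$, an epoch $k<j$ contributes at least $-Z_k$ to the regret. Epoch $j$ contributes at least $Z_j$, and all remaining rounds contribute nonnegatively. Since $\sum_{k<j}b_k\le b_j/3$, on $E_j$ we have

$$R_T>2b_j-\tfrac23b_j>A/\Delta_j^2 .$$

By (H3), $P_{\mathsf F_j}(E_j)\le\delta$.

Let $\sigma$ be the first round of epoch $j$ at which the running value of $Z_j$ exceeds $2b_j$, or $t_j$ if there is none. The event $E_j$ is determined at time $\sigma$. By then, the epoch has contained at most $32b_j+1\le33b_j$ probes of $i$.

Through round $t_j$, the sequences $\mathsf F$ and $\mathsf F_j$ differ only in epoch $j$, where the gaps of $i$ differ by $2u_j=4\rho\Delta_j$. The exponent in Lemma 1 is therefore at most

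$$83\cdot16\rho^2\Delta_j^2\cdot33b_j=43824\,\rho^2A\le\ell/2 .$$

Hence $P_{\mathsf F}(E_j)^2\le\delta\cdot\delta^{-1/2}$, that is, $P_{\mathsf F}(E_j)\le\delta^{1/4}$. Summing over $j$ proves the lemma. ∎

### A.3 Lemma 3

The inequality $X\ge4^j\Lambda$ holds initially, and every transition preserves it. A restart doubles $\tau$, and an extension multiplies it by $2e^{-\theta}\in[3/2,2]$. The level changes only at extensions, each time by one. An extension to level $j$ follows a full block of at least $2^{j-1}$ rounds, so $j\le n$.

The quantity $h=Xe^{-\theta(n-j)}$ is unchanged by extensions and doubled by restarts. Thus $h\le X\le\sqrt{e\mu}\,h$, and the initial value of $X$ gives $h\ge1$. A full block has $T\ge\lfloor\tau\rfloor\ge4h$. Every restart therefore requires $h<T$, so there are at most $n$ stages.

For (b), an extension block has

$$K\gamma\tau=Kn\lambda4^j(X/h)^2\le4^j\Lambda .$$

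In an opening block the factor $n$ is absent, and $B\le\lambda4^j\le4^j\Lambda/n$.

The three bounds on $B$ in (c) come from the three terms defining $\varepsilon$. If one of the first two terms attains the maximum, then $\varepsilon\tau=X\max\{\theta,2^{-s}\}$. If the third does, then $\varepsilon\tau=B$.

For (d), the bound $\tau\ge8^j\Lambda$ gives $K\gamma\le2^{-j}$ and $\varepsilon\le2^{-j}$, and we have $j\ge3$. Finally, $\varepsilon^3\tau\ge\lambda$ gives $B/\tau\le\varepsilon$, so $q\le2\varepsilon$. ∎

### A.4 Lemma 4

We use the following standard bound. Let $(\xi_t)$ be adapted, and let $\nu>0$ satisfy $\nu\xi_t\le1$. With probability at least $1-e^{-\lambda}$, on every initial segment,

$$\sum_t\xi_t\le\sum_t\big(\mathbf E_t\xi_t+\nu\,\mathbf E_t\xi_t^2\big)+\lambda/\nu. \tag{8}$$

Indeed, $e^z\le1+z+z^2$ for $z\le1$, so $\exp\sum_t(\nu\xi_t-\nu\mathbf E_t\xi_t-\nu^2\mathbf E_t\xi_t^2)$ is a nonnegative supermartingale. Ville's maximal inequality then gives (8).

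Put $\eta=\lambda/h$. We have $0\le\eta\hat w_t(i)\le h/\tau\le1$ and $\mathbf E_t\hat w_t(i)^2\le1/\gamma$. The sum of $\eta/\gamma$ is at most $h$ over the opening block and at most $h/n$ over each extension block. It is thus at most $2h$ over the stage. Applying (8) to $\pm\hat w_t(i)$ with $\nu=\eta$ proves the first inequality, with total failure probability at most $2Ke^{-\lambda}$.

For the second inequality, let $V_t=\frac1K\sum_i\exp(\eta\sum_{r\le t}\hat w_r(i))$, where the inner sum starts at the beginning of the stage. Then

$$\mathbf E_t[V_t/V_{t-1}]=\sum_i\pi_t(i)\,\mathbf E_te^{\eta\hat w_t(i)}\le\exp\big(\eta\langle\pi_t,w_t\rangle+\eta^2/\gamma\big).$$

By Ville's inequality, with probability at least $1-e^{-\lambda}$, for all $i$ and $t$,

$$\eta\sum_{r\le t}\hat w_r(i)-\ln K\le\ln V_t\le\eta\sum_{r\le t}\langle\pi_r,w_r\rangle+2\eta h+\lambda .$$

Since $\ln K\le\lambda$, this gives $\sum_r\hat w_r(i)\le\sum_r\langle\pi_r,w_r\rangle+4h$. Combining this with the first inequality completes the proof. ∎

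### A.5 Lemma 5

Define

$$\Phi(v)=\begin{cases}b^2/v,&v\ge b,\\ 2b-v,&v\le b.\end{cases}$$

This function is continuously differentiable, with $\Phi'(v_t)=-p_t$ and $\Phi(v)\ge(-v)^+$. Its initial value is $\Phi(\varepsilon\tau)=\varepsilon^{-2}\le B$.

**One step.** Drop the index $t$. Write $\bar v=\max\{v,b\}=b/\sqrt p$ and $z=\hat a-10\varepsilon$. By the AM–GM inequality, $q\ge2\sqrt{p/(\varepsilon\tau)}$, so $1/\bar v\le\varepsilon q/2$. Lemma 3(d) then gives $|z|\le2/q\le\bar v/8$.

The second derivative $\Phi''(y)$ is zero for $y<b$ and equals $2b^2/y^3$ for $y>b$. Any $y>b$ between $v$ and $v-z$ satisfies $y\ge7\bar v/8$. So on this segment,

$$\Phi''\le3p/\bar v\le\tfrac32\varepsilon pq .$$

Also, $q\hat a^2=|\hat a|$, so $qz^2\le2|\hat a|+200\varepsilon^2q\le2|\hat a|+1$. Taylor's formula now yields

$$\Phi(v-z)-\Phi(v)\le pz+\tfrac34\varepsilon p\,(2|\hat a|+1)\le p\hat a+2\varepsilon p|\hat a|-9\varepsilon p. \tag{9}$$

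**From the potential to the true gain.** Let $\xi=p\hat a+2\varepsilon p|\hat a|-\Gamma$ and $Q=K\gamma+q$. We have $\mathbf E_t|\hat a|=1$ and $\mathbf E_t\hat a^2=1/q$. Since $|\Gamma|\le1$, the sampling rule gives $\mathbf E_t\Gamma\ge pa-2Q$ and $\mathbf E_t\Gamma^2\le p+Q$. Using $q\ge\varepsilon p$ and $\varepsilon\le1/8$, we obtain

$$\xi\le\frac5{4\varepsilon}+1\le\varepsilon^{-2},\qquad \mathbf E_t\xi\le2\varepsilon p+2Q,\qquad \varepsilon^2\mathbf E_t\xi^2\le\varepsilon^2\Big(\frac{25p^2}{8q}+2p+2Q\Big)\le4\varepsilon p+Q .$$

Apply (8) with $\nu=\varepsilon^2$. Except with probability $e^{-\lambda}$,

$$\sum_t\xi_t\le\sum_t(6\varepsilon p_t+3Q_t)+B\le9\varepsilon\sum_tp_t+3K\gamma\tau+4B .$$

Let $v'$ be the value of $v$ at the end of the segment. Summing (9), the multiples of $\sum_tp_t$ cancel, and we get

$$\sum_t\Gamma_t\ge\Phi(v')-5B-3K\gamma\tau. \tag{10}$$

**The final potential.** Apply (8) to $-\hat a_t$ with $\nu=\lambda/(\varepsilon\tau)$. This is allowed because $|\hat a_t|\le1/q_t\le\varepsilon^2\tau/\lambda$. Except with probability $e^{-\lambda}$, it gives $\sum_t\hat a_t\ge\sum_ta_t-2\varepsilon\tau$. Consequently,

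$$-v'\ge\sum_t\hat a_t-11\varepsilon\tau\ge\sum_ta_t-13\varepsilon\tau .$$

Substituting $\Phi(v')\ge(-v')^+$ into (10) proves the lemma. ∎
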